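# Explicit Multicast Scheduling Thresholds for Cache-Enabled Heterogeneous Cellular Networks with a Large Power Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a cache-enabled heterogeneous cellular network, the multicast policy that minimizes average delay plus $w$ times average power is known to be of threshold type. The thresholds, however, are known only through the value function of a Markov decision process. We locate them for large $w$. We consider any fixed network with independent light-tailed requests and generic positive powers. Each queue must receive a request in a slot with probability strictly between 0 and 1, and the request counters must be unbounded or at least a large constant times $\sqrt w$. For queue states of order $\sqrt w$, we prove that an explicit index rule gives the unique optimal action, except within distance $O(w^{1/4}\sqrt{\log w})$ of explicit hyperplanes and quadrics. The exceptional states form a vanishing fraction. We show that the order of this distance is sharp, including the logarithm.

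## I. Introduction

Caching at small base stations (SBSs) and multicasting both lower the cost of delivering popular contents in a heterogeneous cellular network (HetNet). Together they create a timing problem. Waiting lets one transmission serve more requests, but delays them. A cheap local transmission may also be wasted if the macro base station (MBS) is about to send the same content.

Zhou, Cui and Tao [1] model this problem as an average cost Markov decision process (MDP). Their main theorem states that the optimal policy is of threshold type. It does not say where the thresholds lie, and their optimal algorithm works on a state space exponential in the number of queues. In [2], the same authors prove a switch structure for one cell, with a monotone switch curve for two contents. Reference [3] studies a broadcast server with two queues, and [4] proves optimality of serving the longest queue in a symmetric system. An index heuristic is proposed in [5]. Optimal thresholds for a single batch-service queue are studied in [6], [7]. Fluid models describe optimal controls of networks that serve one customer at a time [8], [9]. However, to our knowledge, no earlier work locates the thresholds of [1].

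In this paper, we locate them when the power weight $w$ is large and the network is fixed. We assume light-tailed arrivals with $0<\Pr[A_i=0]<1$, generic positive powers, and sufficiently large counters. There are two main difficulties.

- **Coupling among contents:** Contents compete for slots and have nearly periodic schedules, so the initial state has a long-lasting effect. We show that the value function, which has order $w$, is additive over contents up to $O(\sqrt w\log w)$.
- **From values to actions:** Exchanging two consecutive transmissions changes the cost by only $O(\sqrt w)$, which is below that error. We resolve such differences by using concavity and the Bellman equation.

Theorem 1 identifies the optimal action at all but a fraction $O(w^{-1/4}\sqrt{\log w})$ of the states of order $\sqrt w$. Corollary 1 gives the thresholds of [1] to leading order, for almost every scaled value of the other queues. Theorem 2 shows that the exceptional strips cannot be made narrower in order. We claim no improvement for small $w$.

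Three ideas come from elsewhere. Nested cycles with square-root costs are classical in lot sizing [10]. Our coupling adapts the hunter's random-position, random-speed strategy in the hunter and rabbit game [11], [12]. Our lower bound uses a martingale penalty in the spirit of [13].

Sections II and III give the model and the optimality equation. Section IV defines the index rule, Section V states the results, and Section VI concludes. The proofs are in the appendices.

## II. Network Model

We use the model of [1], and also allow unbounded counters. There are one MBS (BS $0$), $N$ SBSs and $M$ contents. The MBS holds all contents, and $\mathcal N_m$ is the set of SBSs that cache content $m$.

### A. Request Arrival Traffic

For $n\in\mathcal N_m$, queue $(n,m)$ counts the requests for content $m$ from cell $n$. Queue $(0,m)$ counts all other requests for $m$. There are $d$ queues in total. Queue $i$ receives $A_i(t)$ requests in slot $t=0,1,\dots$, with mean $\lambda_i$. Arrivals are independent across queues and i.i.d. across slots.

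### B. Service Model

A *transmission* $j=(n,m)$ costs $c_j=wp(n,m)$, where $p(n,m)$ is its power, and empties a set $S_j$ of queues. An SBS transmission empties queue $(n,m)$. An MBS transmission empties all queues of content $m$.

An *action* $u$ is either one MBS transmission or a set of transmissions by distinct SBSs. Idling is the action $\emptyset$. Write $c(u)=\sum_{j\in u}c_j$.

**Assumption 1.** All powers are positive. For every queue, $0<\Pr[A_i=0]<1$ and $\mathbb E e^{sA_i}<\infty$ for some $s>0$.

This covers Poisson and binomial requests.

### C. Request Queue Model

Let $Q^u$ be the queue vector $Q$ with the queues served by $u$ set to zero. We call it the post-decision state. With counter limits $\mathbf N=(N_i)$, where $N_i\le\infty$,

$$Q(t+1)=\big(Q(t)^{u(t)}+A(t)\big)\wedge\mathbf N .\tag{1}$$

The state space $\mathcal Q$ consists of the integer vectors $0\le Q\le\mathbf N$. We write $|x|$ for the $\ell_1$ norm of $x$, and $x^{(m)}$ for its coordinates of content $m$.

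### D. Motivating Example

Take one content cached at one SBS, Poisson arrivals of mean 1 at both queues, and unbounded counters. Let the MBS power be 30 and the SBS power be 3. The threshold structure does not say how the SBS should react as the MBS queue grows. Section V shows that, for large $w$, the optimal action can change at least five times along such a line.

## III. Problem Formulation and Optimality Equation

### A. Problem Formulation

A policy may use past arrivals and independent randomization. The cost of slot $t$ is $g_t=|Q(t)|+c(u(t))$.

**Problem 1 (Network Cost Minimization).** Find a policy that attains

$$\bar g^*=\inf\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E g_t .\tag{2}$$

### B. Optimality Equation

**Lemma 1 (Bellman Equation).** Under Assumption 1, there are a scalar $\theta$ and a nondecreasing concave function $V:\mathbb R_+^d\to\mathbb R$, with $V(0)=0$ and $V(x)=V(x\wedge\mathbf N)$, such that for all $Q\in\mathcal Q$,

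$$\theta+V(Q)=\min_u J(Q,u),\tag{3}$$

where $J(Q,u)=|Q|+c(u)+W(Q^u)$ and $W(y)=\mathbb EV(y+A)$. For every such pair, $\theta=W(0)=\bar g^*$, minimizing actions form an optimal policy, and

$$0\le V(x)\le C(1+w+|x|),\tag{4}$$

where $C$ does not depend on $w$ or $\mathbf N$.

*Proof:* See Appendix A.

Fix any such $V$, and call an action *optimal* at $Q$ if it attains the minimum in (3). Relative value iteration from zero has nondecreasing concave iterates, so the limit used in [1] is covered. The next lemma contains the threshold property of [1, Theorem 1].

**Lemma 2 (Threshold Structure).** If $u$ is optimal at $Q$ and empties queue $i$, then it stays optimal when $Q_i$ increases. If idling is optimal at $Q$, then $|Q|\le\theta$.

*Proof:* Increasing $Q_i$ leaves $W(Q^u)$ unchanged and does not decrease any $W(Q^{u'})$. The second claim follows from (3) and $W\ge V$. ∎

For a queue $i$ emptied by $u$, the threshold of [1] is

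$$\phi_u(Q_{-i})=\min\{Q_i: u\text{ is optimal at }Q\}.$$

## IV. Explicit Index Rule

### A. Deterministic Plans

Fix a content $m$ and drop it from the subscripts. Let $n$ range over $\{0\}\cup\mathcal N_m$. A *type* is a vector $k=(k_n)$ of nonnegative integers with $k_0=0$. Define

$$\eta_m=\min_k\sqrt{2\Big(c_0+\sum_nk_nc_n\Big)\sum_n\frac{\lambda_n}{k_n+1}} .\tag{5}$$

**Assumption 2.** For each content, exactly one type attains the minimum in (5).

This condition does not depend on $w$. For given arrival rates, it fails only on countably many hyperplanes of power vectors.

A *plan* of type $k$ uses the MBS at a real time $T\ge0$, and SBS $n$ at times $0\le s_{n,1}\le\dots\le s_{n,k_n}\le T$. Put $s_{n,0}=0$ and $s_{n,k_n+1}=T$, so that queue $n$ is first emptied at time $s_{n,1}$. The cost of the plan at backlog $x$ is

$$F(x;k,s)=c_0-\eta_mT+\sum_n\Big[k_nc_n+x_ns_{n,1}+\frac{\lambda_n}2\sum_{l=0}^{k_n}(s_{n,l+1}-s_{n,l})^2\Big].\tag{6}$$

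We allow negative coordinates of $x$ here. Let $F_k(x)=\min_sF(x;k,s)$ and $v_m(x)=\min_kF_k(x)$. The *gap* at $x$ is the difference between the two smallest values $F_k(x)$, or $\infty$ if there is only one type.

At $x=0$, equal spacing is optimal. Hence $v_m(0)=0$, and the optimal types are those attaining (5).

For $x\ge0$ and fixed $T$, the minimum of the $n$th bracket in (6) is $x_nT+\lambda_nT^2/2$ if $k_n=0$. Otherwise it is

$$k_nc_n+\frac{\lambda_nT^2}{2k_n}-\frac{\big((\lambda_nT-k_nx_n)^+\big)^2}{2\lambda_nk_n(k_n+1)} .\tag{7}$$

Each SBS thus chooses $k_n$ separately. What remains is to minimize a piecewise quadratic function of the single variable $T$.

### B. Indices

A transmission is *due* if the optimal plan makes it at time $0$. The index of a due transmission is

$$I_{(0,m)}=\sum_nx_n-\eta_m,\qquad I_{(n,m)}=x_n-\frac{\lambda_nT}{k_n}\quad(n\ge1).\tag{8}$$

For a set $u$ of due transmissions, put $I(u)=\sum_{j\in u}I_j$.

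**Definition 1 (Index Rule).** The action $\hat\mu_w(x)$ maximizes $I(u)$ over the actions that consist of due transmissions. A point $x\in\mathbb R^d$ is *regular* if each content has a unique optimal plan, all due transmissions have positive indices, and the maximizing action is unique. The set of other points is $\Gamma_w$.

The rule compares the largest MBS index with the sum, over the SBSs, of the largest index at each. It idles if nothing is due. By scaling, $\Gamma_w=\sqrt w\,\Gamma_1$ and $\hat\mu_w(x)=\hat\mu_1(x/\sqrt w)$.

From now on, fix $R\ge1$ and put

$$L=\sqrt w,\qquad \rho=\sqrt{L\log L}.$$

The positive constants $c,C$, and those in $O(\cdot)$, depend only on $R$, the cache placement, the arrival laws and the powers.

**Lemma 3 (Geometry of $\Gamma_w$).** Under Assumption 1, each bounded part of $\Gamma_1$ lies in finitely many hyperplanes and quadrics. If $x\ge0$, $|x|\le RL$ and $\operatorname{dist}(x,\Gamma_w)\ge r$, where $0<r\le L$, then:

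1. every content has gap at least $crL$;
2. all positive times in the optimal plans, and all indices of due transmissions, are at least $cr$;
3. $I(\hat\mu_w(x))-I(u)\ge cr$ for every other action $u$ consisting of due transmissions.

*Proof:* See Appendix B.

## V. Optimality Properties

Let $\theta_m,V_m,W_m,J_m$ be the quantities of Lemma 1 for the network that contains only content $m$. In the next two lemmas, Assumptions 1 and 2 hold, $L\ge C$, and $N_i\ge CL$ for all $i$.

**Lemma 4 (One Content).** We have $|\theta_m-\eta_m|\le C$. Let $x\ge0$ be an integer vector with $|x|\le RL$.

1. $J_m(x,\emptyset)\le v_m(x)+CL$.
2. Suppose the gap at $x$ is at least $hL$, where $C\rho\le h\le L$. Then $J_m(x,u)\ge v_m(x)-CL$ for all $u$. This bound improves by $ch^2$ if $u$ contains a transmission that the optimal plan does not make before time $h$.

*Proof:* See Appendix C.

**Lemma 5 (Near Additivity).** We have $0\le\theta-\sum_m\theta_m\le C$. For integer $y\ge0$ with $|y|\le RL$,

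$$\Big|W(y)-\sum_mW_m(y^{(m)})\Big|\le C\rho^2 .$$

*Proof:* See Appendix D.

**Theorem 1 (Explicit Optimal Policy).** Fix $R\ge1$ and a network satisfying Assumptions 1 and 2. There is a constant $C$ such that the following hold whenever $w\ge C$ and $C\sqrt w\le N_i\le\infty$ for all $i$.

1. If $Q\in\mathcal Q$, $|Q|\le R\sqrt w$ and
$$\operatorname{dist}(Q,\Gamma_w)\ge Cw^{1/4}\sqrt{\log w},$$
then $\hat\mu_w(Q)$ is the unique optimal action at $Q$.
2. Among the states with $|Q|\le R\sqrt w$, the fraction not covered by Part 1 is $O(w^{-1/4}\sqrt{\log w})$.
3. $|\bar g^*-\sum_m\eta_m|\le C$.

**Corollary 1 (Location of the Thresholds).** Under Assumptions 1 and 2, let $u$ empty queue $i$, and put

$$\hat\phi_u(x_{-i})=\inf\{x_i\ge0:\ x\notin\Gamma_1,\ \hat\mu_1(x)=u\}.$$

For almost every $x_{-i}\ge0$ at which this is finite,

$$\phi_u\big(\lfloor\sqrt w\,x_{-i}\rfloor\big)=\sqrt w\,\hat\phi_u(x_{-i})+O\big(w^{1/4}\sqrt{\log w}\big)$$

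as $w\to\infty$ with all counter limits at least $C\sqrt w$. Here the constants also depend on $x_{-i}$.

*Proof:* See Appendix E for both statements.

The restriction on $|Q|$ is natural. By Part 3 and Markov's inequality, the optimal policy spends a long-run fraction $O(1/R)$ of the slots at larger states, with a constant independent of $R$.

**Theorem 2 (Sharpness).** The network of Section II-D satisfies Assumptions 1 and 2. For every sufficiently large $w$, it has a state $Q$ with $|Q|\le10\sqrt w$ and $\operatorname{dist}(Q,\Gamma_w)\ge cw^{1/4}\sqrt{\log w}$ at which $\hat\mu_w(Q)$ is not optimal.

*Proof:* See Appendix F.

In this example, (5) gives $\eta=\sqrt{96w}$, attained only at $k=2$. Put $a=\eta-x_0$. For $a,x_1\ge0$, minimizing (6) gives

$$F_k(x)=(30+3k)w-\frac{ka^2}{2(k+1)}-\frac{k+1}{2(k+2)}\Big(\Big(\frac a{k+1}-x_1\Big)^+\Big)^2 .\tag{9}$$

The first transmission of type $k$ is at time $0$ exactly when $x_1\ge a/(k+1)$.

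Take $x_1=2.5L$ and $a/L=8,\ 7,\ 5.5,\ 4.5,\ 3,\ 2$. These points are regular, with optimal types $2,2,1,1,0,0$. For large $w$, Theorem 1 gives the optimal actions at the nearest states:

$$\text{idle},\quad\text{SBS},\quad\text{idle},\quad\text{SBS},\quad\text{idle},\quad\text{MBS}.$$

Thus an SBS threshold need not be monotone in the MBS queue, and removing requests can take a state out of the idle region.

## VI. Conclusion

For a fixed generic network with light-tailed requests, large counters and a large power weight, the implicit thresholds of [1] are described by an explicit index rule, with an exceptional strip of sharp order. Ties in (5), networks that grow with $w$, and the optimal actions inside the strips remain to be studied.

## Appendix A: Proof of Lemma 1

Start from $x\wedge\mathbf N$, with $x\ge0$ real, and fix a map from arrival histories to actions. Each $Q_i(t)$ is nondecreasing and concave in $x$. Taking the infimum over such maps shows the same for the $\alpha$-discounted value $V_\alpha$.

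Let the MBS repeatedly send contents $1,\dots,M$. After a geometric number of sweeps, one sweep sees no arrival and ends in state $0$. The expected cost until then is at most $M|x|+C(1+w)$, which therefore bounds $V_\alpha(x)-V_\alpha(0)$. Sweeping forever bounds $(1-\alpha)V_\alpha(0)$.

A locally uniformly bounded sequence of concave functions has a subsequence that converges on the relative interior of every face of the orthant. Letting $\alpha\uparrow1$ along such a subsequence gives (3), by dominated convergence.

Now take any pair as in the lemma. Equation (3) at $0$ gives $\theta=W(0)\ge0$. Put $Q^+(t)=Q(t)^{u(t)}$, and define the *loss*

$$\delta_t=J(Q(t),u(t))-\theta-V(Q(t))\ge0.$$

For any policy and stopping time $\tau$ with $\mathbb E\tau^2+\mathbb E|Q(0)|^2<\infty$,

$$\mathbb E\Big[\sum_{t=0}^\tau(g_t-\theta)+W(Q^+(\tau))\Big]=\mathbb EV(Q(0))+\mathbb E\sum_{t=0}^\tau\delta_t .\tag{10}$$

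For bounded $\tau$, this follows by telescoping. The general case follows by dominated convergence, since concavity gives $V$ at most linear growth.

Applying (10) to the sweeps gives (4). Applying it at deterministic times shows that minimizing actions have average cost at most $\theta$. Under any policy of finite average cost, $\mathbb E|Q(t)|$ is bounded along a subsequence, so (10) also shows that its cost is at least $\theta$. ∎

## Appendix B: Proof of Lemma 3

By scaling, take $w=1$. On a bounded set of $x$, plans with $F\le v_m+1$ have bounded $T$ and $k$, so finitely many types matter. For a fixed type, $F$ is a strongly convex quadratic in the times. Its minimizer is unique and Lipschitz in $x$, and $\nabla F_k=(s_{n,1})_n$.

An optimal plan has $s_{n,1}<\dots<s_{n,k_n}<T$, since otherwise a transmission could be deleted. Its intervals after $s_{n,1}$ are equal. Put $b_n=x_n+\lambda_nT$ if $k_n=0$, and $b_n=\lambda_n(T-s_{n,1})/k_n$ otherwise. If $T>0$, the first-order conditions are

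$$\sum_nb_n=\eta_m,\qquad x_n+\lambda_ns_{n,1}\ge b_n,\ \text{ with equality if }s_{n,1}>0 .\tag{11}$$

If $T=0$, then $\sum_nx_n\ge\eta_m$. So all indices are nonnegative.

*Distinct optimal types have distinct gradients.* Suppose two optimal plans have the same $(s_{n,1})_n$, and hence the same $T$. If $T=0$, both types are zero. Otherwise, replacing the part of one plan for SBS $n$ by that of the other preserves optimality. By (11), both plans then have the same $b_n$. Together with $s_{n,1}$ and $T$, this determines $k_n$.

Given its type and due transmissions, an optimal plan minimizes a quadratic with the due times fixed at zero and the other times free. Its times and indices are therefore affine in $x$, and its value is quadratic. These functions come from a finite list.

A tie between types lies in the zero set of a polynomial of degree at most two, which is nonzero because the gradients differ. The index $I_j$ has coefficient 1 on the coordinates in $S_j$, and no other index involves them. So zero indices and ties between actions lie on hyperplanes. This proves the first assertion.

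By continuity and (11), the types, due transmissions and action are constant near a regular point. They are thus constant on the open ball of radius $r$ about $x$. Each quantity in Parts 2 and 3 is an affine function from a finite list that is positive on this ball. It is therefore at least $cr$ at the center.

For Part 1, let $\bar k$ be optimal and $k\ne\bar k$. Compactness and the distinctness of gradients give $\varepsilon>0$ such that $F_k-F_{\bar k}\le\varepsilon$ implies $\|\nabla(F_k-F_{\bar k})\|\ge\varepsilon$. The difference is nonnegative on the ball and has a Lipschitz gradient. Moving a distance $cr$ against this gradient proves Part 1. ∎

## Appendix C: Proof of Lemma 4

With one content, any two actions can be combined into one that empties the same queues at no greater total cost. Hence, if $u$ is optimal at $x$, idling is optimal at $x^u$. Lemma 2 gives

$$|x^u|\le\theta_m\quad\text{for every optimal }u.\tag{12}$$

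Run a policy from $x$ until its first MBS transmission, in slot $T$. Its transmissions form a plan $(k,s)$. Put $\xi_n(t)=A_n(t)-\lambda_n$ and $\epsilon=\eta_m-\theta_m+\frac12\sum_n\lambda_n$. If no counter overflows, summing the waiting times gives

$$\sum_{t=0}^Tg_t-\theta_mT=F(x;k,s)+|x|+\epsilon T+\Xi,\tag{13}$$

where

$$\Xi=\sum_n\sum_{l=1}^{k_n+1}\ \sum_{s_{n,l-1}\le t<s_{n,l}}\xi_n(t)(s_{n,l}-t).$$

Overflow only lowers the left side of (13). If the first action is $u$, then (10) shows that the left side has mean at least $J_m(x,u)-\theta_m$. Equality holds when all later actions are optimal.

*Upper bound.* Take an optimal plan $(\bar k,\bar s)$, replace each time $\bar s$ by $\lfloor\bar s\rfloor+1$, and delete redundant transmissions. This raises $F$ by at most $CL$, and $\mathbb E\Xi=0$. Hence

$$J_m(x,\emptyset)-\theta_m\le v_m(x)+CL+\epsilon T,\qquad T\le CL .$$

At $x=0$, the left side and $v_m$ vanish, and $T\ge cL$. So $\epsilon\ge-C$ and $\theta_m\le CL$. Part 1 follows once we show $\epsilon\le C$.

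*Lower bound.* Take action $u$ and then act optimally. By (12), $T$ is at most the time needed for more than $\theta_m$ requests to arrive at queue $0$. Thus $\mathbb ET^q=O(L^q)$ for each fixed $q$.

Let $\zeta=\max_{n,\,t\le C_1L}|\sum_{t'<t}\xi_n(t')|$ and $G=\{\zeta\le C_2\rho\}$. Choose $C_1$, and then $C_2$, large. The inequalities of Doob and Bernstein give $\mathbb E\zeta^2\le CL$ and $\Pr[G^c]\le L^{-10}$. On $G$, we have $T\le C_1L$ and no counter overflows.

Define $\bar\Xi$ like $\Xi$, but replace the factor $s_{n,l}-t$ by $\bar s_{n,l}-t$, and omit the terms with $l>\bar k_n+1$. The coefficient of $\xi_n(t)$ is now known before $A(t)$ is drawn. Hence $\mathbb E\bar\Xi=0$ and $\mathbb E\bar\Xi^2\le CL^3$. On $G$, there are two cases.

- If $k=\bar k$, then $|\Xi-\bar\Xi|\le C\zeta\|s-\bar s\|$. Strong convexity gives $F\ge v_m+c\|s-\bar s\|^2$.
- If $k\ne\bar k$, then $F\ge v_m+hL$. Summation by parts gives $|\Xi|+|\bar\Xi|\le CL\zeta\le hL/2$.

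So $F+\Xi-\bar\Xi\ge v_m+\chi-C\zeta^2$ on $G$, where $\chi=c\|s-\bar s\|^2$ in the first case and $\chi=hL/2$ in the second.

On $G^c$, the left side of (13) minus $\bar\Xi$ is at least $-\theta_mT-|\bar\Xi|$. By Cauchy–Schwarz, this bound contributes $o(1)$. Therefore

$$J_m(x,u)\ge v_m(x)-CL+\mathbb E\big[\mathbf 1_G(\chi+\epsilon T)\big].\tag{14}$$

Since $\epsilon\ge-C$, this gives the first bound of Part 2. If $u$ contains a transmission not planned before time $h$, then $\chi\ge ch^2$ in both cases, which gives the second.

Finally, take $x=0$ and $u=\emptyset$. By Assumption 2, we may take $h=cL$, and the optimal plan has $\bar T\ge cL$. If $\epsilon>0$, then $\chi+\epsilon T\ge c\min(L^2,\epsilon L)$. Since $J_m(0,\emptyset)=\theta_m\le CL$, (14) forces $\epsilon\le C$. ∎

## Appendix D: Proof of Lemma 5

Consider two copies of a one-content network with the same initial state and arrivals. Suppose the second carries out the transmissions of the first with delays, combining those carried out in the same slot. It pays no more power. By induction in (1), its queue vector is at most that of the first copy plus the requests removed there by transmissions that are still outstanding. We call this the *postponement bound*.

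Simulate the optimal one-content policies, and carry out the transmissions of content $m$ in the next slot congruent to $m$ modulo $M$. The postponement bound gives $\theta\le\sum_m\theta_m+M\sum_i\lambda_i$. Applying (10) to each content and summing gives $\theta\ge\sum_m\theta_m$. In particular, $\theta\le CL$.

Enlarge $R$ so that $RL\ge\theta$. Let $\mathcal Y$ be the set of integer $y\ge0$ in which each content has backlog at most $RL$. Fix $m$, and put $D(y)=W(y)-W_m(y^{(m)})$. Let $\Omega$ be the maximum of $D(y)-D(y')$ over $y,y'\in\mathcal Y$ that agree outside content $m$.

It suffices to prove $\Omega\le CL\log L$, because we can then pass from $0$ to $y$ one content at a time. Fix a maximizing pair $y,y'$.

**Step 1: The optimal system $X$.** Let $X$ be the full network, run optimally from post-decision state $y'$. By (3) and (4),

$$\mathbb EV(X(t+1))\le(1-c)\,\mathbb EV(X(t))+CL^2 .$$

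So $\mathbb EV(X(t))\le CL^2$ for all $t$. Over any $\ell$ consecutive slots, it follows that

$$\sum_t\mathbb Eg_t\le C(L^2+L\ell).\tag{15}$$

Let $\beta(t)$ be the number of consecutive non-idle slots of $X$ starting at $t$. Each such slot costs at least $cL^2\ge2\theta$. Stopping (3) at the first idle slot shows that this run has conditional expected cost at most $2V(X(t))$. With (4), this gives $\mathbb E[\beta(t)\mid X(t)]\le Cg_t/L^2$. Also, $\beta(t)^2\le2\sum_{t\le t'<t+\beta(t)}\beta(t')$. Hence, summing again over $\ell$ consecutive slots,

$$\sum_t\mathbb E\beta(t)\le C(1+\ell/L),\qquad \sup_t\mathbb E\beta(t)^2\le C.\tag{16}$$

Let $\ell_0=2\lceil C_3L\rceil$. With probability at least $3/4$, the first half of a window of $\ell_0$ slots brings at least $\lambda_{0,m}\ell_0/4$ requests to queue $(0,m)$. If the MBS does not send $m$ in the window, the window then costs at least $\lambda_{0,m}\ell_0^2/8$. For large $C_3$, (15) bounds the probability of such a cost by $1/4$. So each window contains an MBS transmission of $m$ with probability at least $1/2$.

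**Step 2: The one-content system $Z$.** Let $Z$ be independent of $X$ and start from post-decision state $y^{(m)}$. Its *cycles* end with its MBS transmissions. Drive each cycle by its own i.i.d. arrival sequence.

Let $K=\lceil L\log L\rceil$, and let $\sigma_1,\sigma_2$ be independent and uniform on $[0,1)$. System $Z$ acts optimally, with one exception. For $b\in\{1,2\}$ and $1\le i\le K$, the MBS transmission of cycle $(b-1)K+i$ is delayed by

$$\lfloor i\sigma_b\rfloor-\lfloor(i-1)\sigma_b\rfloor\in\{0,1\}$$

idle slots. Note that $\lfloor i\sigma_b\rfloor$ is uniform on $\{0,\dots,i-1\}$, and that the first cycle is never delayed.

As in Appendix C, a cycle length has $q$th moment $O(L^q)$. By (10), an undelayed cycle has expected cost $O(L^2)$, and so has $O(1)$ transmissions on average.

A delay at state $z$ causes an expected loss of at most $|z|+\sum_n\lambda_n-\theta_m$ over its two slots. Between transmissions, the backlog grows as a random walk. By (12), the next transmission comes no later than its first passage above $\theta_m$. Lorden's inequality [14] bounds the mean overshoot of a walk with nonnegative i.i.d. steps $U$ by $\mathbb EU^2/\mathbb EU$. Summing over the transmissions of the cycle gives $\mathbb E(|z|-\theta_m)^+\le C$. The total expected loss of $Z$ is therefore at most $CK$.

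**Step 3: $X$ and $Z$ meet.** Say that they *meet* when both send $m$ from the MBS in the same slot. Let $t_1$ be the last slot of cycle $2K$. We show that they meet by $t_1$ with probability at least $c$, using a second moment argument as in [11], [12].

Divide time into blocks of $\ell_0$ slots. In each block, mark the first slot, if any, in which $X$ sends $m$ from the MBS. Cycle $K+i$ of $Z$ ends at its undelayed time plus

$$o_i=\lfloor K\sigma_1\rfloor+\lfloor i\sigma_2\rfloor .$$

Let $E_i$ be the event that this slot is marked. Averaging over $\sigma_1$ gives $c/L\le\Pr[E_i]\le C/L$.

For $i<j$, condition on $X$ and on the arrival sequences of $Z$. At most $CK/L$ values of $o_i\in[0,2K)$ give a marked slot. For each, at most $C(1+(j-i)/L)$ values of $o_j\in[o_i,o_i+j-i]$ do so too. A given pair $(o_i,o_j)$ confines $\sigma_2$ to an interval of length $2/(j-i)$, and then determines $\lfloor K\sigma_1\rfloor$. Thus

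$$\Pr[E_i\cap E_j]\le\frac CL\Big(\frac1{j-i}+\frac1L\Big).$$

So $\sum_{i\le K}\mathbf 1_{E_i}$ has mean at least $c\log L$ and second moment at most $C\log^2L$. By Cauchy–Schwarz, it is positive with probability at least $c$.

**Step 4: A feasible system $Y$.** Let $\tau$ be the earlier of the first meeting and $t_1+\beta(t_1)$. This is a stopping time with finite second moment.

Start $Y$ from post-decision state $y$. For content $m$, it has the arrivals of $Z$. For the other contents, it has the arrivals and transmissions of $X$. It carries out the current and outstanding transmissions of $Z$ whenever $X$ idles, and at the meeting. These actions are feasible.

Let $\nu(t)$ be the number of requests that $Z$ removes in slot $t$. By the postponement bound, content $m$ costs at most $\sum_{t<\tau}\nu(t)\beta(t)$ more in $Y$ than in $Z$.

Consider cycle $(b-1)K+i$, and condition on the arrival sequences of $Z$ and on $\sigma_{3-b}$. The slot of each transmission in this cycle is uniform on $i$ or $\max(i-1,1)$ consecutive values, independently of $X$. By (16), $\beta$ has mean at most $C(1/i+1/L)$ at that slot.

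The numbers of requests removed are those of the undelayed cycle, plus at most one further arrival vector at its end. These bounds depend only on the arrival sequences and have total mean $O(L)$. The slots after $t_1$ contribute at most $C\,\mathbb E\beta(t_1)^2\le C$, since $Z$ is emptied at $t_1$. Hence

$$\mathbb E\sum_{t<\tau}\nu(t)\beta(t)\le C+CL\sum_{i\le K}\Big(\frac1i+\frac1L\Big)\le CL\log L .$$

Apply (10) at $\tau$ to $Y$ and $X$ with the full value function. Apply it also to $Z$ and $X^{(m)}$ with the one-content value function. The loss of $X$ is zero, that of $Z$ is at most $CK$, and the other two are nonnegative. Subtracting gives

$$\Omega\le CL\log L+\mathbb E\big[W(Y^+)-W_m(Z^+)-D(X^+)\big],\tag{17}$$

where $+$ denotes the post-decision state at $\tau$.

At a meeting, the bracket is zero. Otherwise $X$ idles at $\tau$, so $|X^+|\le\theta$, while $|Z^+|\le\theta_m$. Moreover, $Y^+$ is at most $Z^+$ on content $m$ and equals $X^+$ elsewhere. By monotonicity, the bracket is then at most $\Omega$. Step 3 gives $\Omega\le CL\log L+(1-c)\Omega$, as required. ∎

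## Appendix E: Proofs of Theorem 1 and Corollary 1

Part 3 follows from Lemmas 4 and 5. In a ball of radius $O(L)$, the $r$-neighborhood of an algebraic hypersurface of bounded degree has volume $O(rL^{d-1})$ for $r\le L$ [15]. With Lemma 3, this gives Part 2.

For Part 1, suppose $\operatorname{dist}(Q,\Gamma_w)\ge r=B\rho$. Here $B$ is a sufficiently large constant, on which the constants below do not depend. Take $L$ so large that $r\le L$. We use Lemmas 4 and 5 with $R+1$ in place of $R$.

**Step 1: Reference states.** Let $\mathcal J$ be the set of transmissions due at $Q$. Their sets $S_j$ are disjoint. Put $q_j=\sum_{i\in S_j}Q_i$. For $\mathcal K\subseteq\mathcal J$, let $\bar Q_{\mathcal K}$ be $Q$ with the queues of $\mathcal J\setminus\mathcal K$ emptied.

At $\bar Q_{\mathcal K}$, all gaps are at least $crL$, the due set is $\mathcal K$, and all other planned times are at least $cr$. For a content emptied by the MBS, this follows from Assumption 2. For any other content, prefix a plan at $\bar Q_{\mathcal K}$ with the completed SBS transmissions at time $0$. This gives a plan at $Q$ whose cost is larger by a fixed amount. The map is injective on types, and its range contains the optimal plan at $Q$. The claim thus follows from Lemma 3.

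Let $v(x)=\sum_mv_m(x^{(m)})$ and $\gamma_{\mathcal K}=\nabla v(\bar Q_{\mathcal K})$. This vector of first emptying times equals $\gamma_\emptyset$ with the coordinates in $\bigcup_{j\in\mathcal K}S_j$ set to zero. By (8) and (11),

$$I_j=q_j-\sum_{i\in S_j}\lambda_i(\gamma_\emptyset)_i,\qquad |\bar Q_\emptyset|+\lambda\cdot\gamma_\emptyset=\sum_m\eta_m .$$

Together with Part 3, these give

$$|\bar Q_{\mathcal K}|+\lambda\cdot\gamma_{\mathcal K}-\theta=I(\mathcal K)+O(1).\tag{18}$$

**Step 2: Only due transmissions are used.** Let $X=\bar Q_{\mathcal K}+z$, with integer $z\ge0$ and $|z|\le3\rho$. On the orthant, the best plan of any type has $T\le2\eta_m/\lambda_{0,m}$, so every $F_k$ is $CL$-Lipschitz. Adding $z$ therefore changes the gaps by $O(L\rho)$, preserves the optimal types, and moves the planned times by $O(\rho)$.

So Lemma 4 applies at $X$ with $h=cr$. Combining it with Lemma 5 gives

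$$J(X,\emptyset)\le v(X)+C\rho^2,\qquad J(X,u)\ge v(X)-C\rho^2+cr^2\,\mathbf 1(u\not\subseteq\mathcal K).$$

For large $B$, every optimal action at $X$ is thus contained in $\mathcal K$. Moreover,

$$V(\bar Q_{\mathcal K}+z)=v(\bar Q_{\mathcal K})+\gamma_{\mathcal K}\cdot z+O(\rho^2).\tag{19}$$

By monotonicity and rounding, (19) also holds for real $z\ge0$ with $|z|\le2\rho$.

Now let $|z|\le\rho$, and let $a\ge0$ satisfy $0<|a|\le\rho$. Concavity and (19) give

$$V(X+a)-V(X)\ge\frac{|a|}\rho\Big[V\Big(X+\frac{\rho a}{|a|}\Big)-V(X)\Big]\ge\gamma_{\mathcal K}\cdot a-C\rho|a| .\tag{20}$$

Take $a=A$, using monotonicity and the exponential tail when $|A|>\rho$. With (18), this yields

$$J(X,\emptyset)-\theta-V(X)\ge I(\mathcal K)-C\rho .$$

If $\mathcal K\ne\emptyset$, the right side is positive, so idling is not optimal at $X$.

**Step 3: A finer expansion.** Put $H(\emptyset)=0$ and

$$H(\mathcal K)=\min_u\{I(\mathcal K\setminus u)+H(\mathcal K\setminus u)\},$$

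where $u$ ranges over the nonempty actions contained in $\mathcal K$. Put $\Psi(\mathcal K)=V(\bar Q_\emptyset)+\sum_{j\in\mathcal K}(c_j+q_j)$. We claim that, for all integer $z\ge0$,

$$V(\bar Q_{\mathcal K}+z)=\Psi(\mathcal K)+H(\mathcal K)+\gamma_{\mathcal K}\cdot z+O\big(\rho(1+|z|)^3\big).\tag{21}$$

For $|z|>\rho$, this is immediate: all terms are $O(L^2+L|z|)$, and $\rho^2\ge L$. For $|z|\le\rho$, we use induction on $|\mathcal K|$.

For $\mathcal K=\emptyset$, define

$$f(z)=V(\bar Q_\emptyset+z)-V(\bar Q_\emptyset)-\gamma_\emptyset\cdot z+C\rho|z|,$$

with $C$ from (20). On the orthant, $f$ is concave, $f(0)=0$ and $f(z)\ge-C'L|z|$. Also, $f(z)\ge0$ for $|z|\le\rho$. Idling is optimal at $\bar Q_\emptyset$, so (3) and (18) give $\mathbb Ef(A)=O(\rho)$.

Fix a vector $a$ with all entries at least 1 and $\Pr[A=a]>0$. The preceding bounds give $f(a)=O(\rho)$. For real $z\ge0$ with $|z|\le1$, concavity gives $f(z)\le2f(a)-f(2a-z)\le2f(a)$. For $|z|>1$, it gives $f(z)\le|z|f(z/|z|)$. This proves the base case.

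For the induction step, take a nonempty action $u\subseteq\mathcal K$ and put $\mathcal K'=\mathcal K\setminus u$. The post-decision state is $\bar Q_{\mathcal K'}+z^u$, and $\gamma_{\mathcal K'}\cdot z^u=\gamma_{\mathcal K}\cdot z$. Apply (21) for $\mathcal K'$ at $z^u+A$, take expectations, and use (18) for $\mathcal K'$. The result is

$$J(\bar Q_{\mathcal K}+z,u)-\theta=\Psi(\mathcal K)+I(\mathcal K')+H(\mathcal K')+\gamma_{\mathcal K}\cdot z+O\big(\rho(1+|z|)^3\big).\tag{22}$$

By Step 2, minimizing over these actions gives (21).

**Step 4: The order of transmissions.** If $\mathcal J=\emptyset$, Step 2 already proves Part 1. Otherwise, consider sequences of actions that partition $\mathcal J$. Give a sequence the cost

$$\sum_{t\ge1}(\text{total index left after }t\text{ actions}).$$

The least cost of a sequence starting with $u$ is $I(\mathcal J\setminus u)+H(\mathcal J\setminus u)$.

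Let the $l$th *layer* consist of the transmission with the $l$th largest index at each SBS, where one exists. Any $b$ MBS actions and $t-b$ SBS actions complete at most the total index of the $b$ best MBS transmissions and the first $t-b$ layers.

Hence sorting the layers and MBS transmissions together, by decreasing total index, minimizes every term of the cost simultaneously. This sequence starts with $\hat u=\hat\mu_w(Q)$. A sequence starting with $u$ loses $I(\hat u)-I(u)$ in its first term. By (22) and Lemma 3, every other nonempty action $u\subseteq\mathcal J$ satisfies

$$J(Q,u)-J(Q,\hat u)\ge cr-C\rho>0 .$$

This proves Theorem 1. ∎

*Proof of Corollary 1:* A bounded part of $\Gamma_1$ lies in the zero set of a nonzero square-free polynomial $P$. For almost every $x_{-i}$, the polynomial $P(\cdot,x_{-i})$ is nonzero and has only simple roots. For small $t>0$, the points $(\hat\phi_u\pm t,x_{-i})$ then have $|P|\ge ct$, so their distance from $\Gamma_1$ is at least $c't$.

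The rule is locally constant off $\Gamma_1$. It therefore chooses $u$ at the upper point and, if $\hat\phi_u>0$, another action at the lower point. Apply Theorem 1 at the scaled and rounded points, with $t$ a large multiple of $\rho/L$, and then apply Lemma 2. ∎

## Appendix F: Proof of Theorem 2

Assumption 1 is clear. Assumption 2 holds because $2(30+3k)(k+2)/(k+1)$ is uniquely minimized at $k=2$.

Put $e=a/2-x_1$. By (9), only types 1 and 2 can be optimal within distance $cL$ of $(a,x_1)=(6L,3L)$, and all others are worse by at least $cL^2$. In this neighborhood,

$$F_2-F_1=3L^2-\frac{a^2}{12}+\frac{(e^+)^2}3 .$$

Its points with $a<6L$ and $e>0$ are therefore regular. They have type 1 and no due transmission, and $F_2-F_1\ge(6L-a)L/2$.

Let $h=\lceil B\rho\rceil$, with $B$ a large constant, and let

$$\mathcal W=\{\rho/2\le6L-a\le2h,\ \ h\le e\le4h\}.$$

On $\mathcal W$, the rule idles and the distance from $\Gamma_w$ is at least $c\rho$. Suppose, for a contradiction, that idling is optimal at every state in $\mathcal W$. Choose a state $Q$ with $6L-a\in[\rho/2,\rho/2+1)$ and $e\in[3h,3h+1)$.

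*Lower bound on $V(Q)$.* Follow an optimal policy that idles on $\mathcal W$. Except with probability $O(\exp(-ch))$, each queue receives between $0.9h$ and $1.1h$ requests in the next $h$ slots. The state then stays in $\mathcal W$ and ends with gap at least $0.45hL$. There, Lemma 4 gives $V\ge F_1-CL$.

The function $F_1$ is quadratic on $\mathcal W$. Iterating (3) for $h$ slots, and using $\theta=\eta+O(1)$ and (11), gives

$$V(Q)\ge F_1(Q)+h\big(|Q|+\lambda\cdot\nabla F_1(Q)-\eta\big)-O(\rho^2)=33w-\frac{a^2}4-O(\rho^2).\tag{23}$$

*Upper bound on $V(Q)$.* Use the SBS in slot $0$, and then idle until slot $\ell=\lfloor L\rfloor$. The sum of $g_t-\theta$ over $t<\ell$ has mean $3w-a\ell+\ell^2+O(L)$. The state reached is $X=(Q_0+\ell+\xi_0,\ \ell+\xi_1)$, where $\xi_0,\xi_1$ are independent centered Poisson variables of variance $\ell$.

By (4), the event $|\xi_0|+|\xi_1|>L/10$ contributes $o(1)$. Outside it, Lemma 4 gives $V(X)\le\min(F_0(X),F_1(X))+CL$, and (9) gives

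$$F_0(X)=30w-\frac{(a-2\ell-\xi_0-\xi_1)^2}4,\qquad F_0(X)-F_1(X)=\frac{(a+\xi_1-\xi_0)^2}{12}-3L^2 .$$

If $\xi_1-\xi_0\ge\rho$, the last difference is at least $L\rho/3$. Since $\sqrt\ell\ll\rho\ll\ell$, the moderate deviation theorem [16, Theorem 3.7.1] gives

$$\Pr[\xi_1-\xi_0\ge\rho]=\exp\Big(-(1+o(1))\frac{\rho^2}{4\ell}\Big)=L^{-1/4+o(1)} .$$

Adding the terms, we obtain

$$V(Q)\le33w-\frac{a^2}4-L^{5/4+o(1)} .$$

This contradicts (23), because $\rho^2=L\log L$. Hence idling is not optimal at some state of $\mathcal W$. ∎
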